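# A Nearly Isometric Bandelet Transform for Geometric Image Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $\bar\alpha\ge2$ and $0<\varepsilon<1$, this paper constructs a nonlinear bijection from $L^2([0,1]^2)$ onto $\ell^2$ that preserves norms and Gaussian white noise exactly, and all distances up to a factor $1\pm\varepsilon$. It rotates the wavelet coefficients of each scale along bands read from the coarser scales. No basis is selected and no geometry is stored. An image of $N$ pixels has $N$ coefficients, and the transform and its inverse take $O(N)$ operations. Consider images that are $C^{\bar\alpha}$ outside $C^{\bar\alpha}$ edges, which do not meet tangentially and avoid the image border. Their $M$ largest coefficients give the optimal squared error $O(M^{-\bar\alpha})$, uniformly in the width of a smooth blur. Scalar quantization gives the Kolmogorov rate with no logarithmic factor. For regularities $2\le\alpha<\bar\alpha$, the same transform gives $O(M^{-\alpha+\varepsilon})$.

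## 1 Introduction

An orthogonal transform is useful because it is both sparse and stable: few coefficients describe the signal, and an error on the coefficients produces an error of the same size on the signal. For images with regular edges, these two properties have been hard to reconcile. Curvelets [4] are stable, but their squared error from $M$ coefficients decays only like $M^{-2}$, up to logarithms. Bandelets [13, 15] reach the optimal decay $M^{-\alpha}$ for $C^\alpha$ edges by choosing a basis for each image. This choice is a discontinuous function of the image. It also has to be searched for, and sent to the decoder.

Mallat and Peyré [15] asked whether a hierarchical representation built on wavelet coefficients can exploit geometric regularity. Their answer was a dictionary of orthogonal bases. We show that one continuous and invertible transform is enough, and that it keeps most properties of an orthogonal basis except additivity.

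For any $\bar\alpha\ge2$ and $0<\varepsilon<1$, we construct a bijection $\Phi:L^2([0,1]^2)\to\ell^2$ such that $\|\Phi f\|=\|f\|$, $\Phi(tf)=t\Phi f$, and
$$(1-\varepsilon)\|f-f'\|\le\|\Phi f-\Phi f'\|\le(1+\varepsilon)\|f-f'\|\qquad\text{for all } f,f'\in L^2. \tag{1.1}$$
It maps Gaussian white noise to Gaussian white noise. Let $f_M$ be obtained by applying $\Phi^{-1}$ to the $M$ largest coefficients of $\Phi f$. If $f$ is $C^{\bar\alpha}$ outside $C^{\bar\alpha}$ edges, which are nontangential and interior to the image, the main theorem proves that
$$\|f-f_M\|^2=O(M^{-\bar\alpha}).$$
Corners, junctions and vanishing contrast are allowed. So is a $C^\infty$ blur of unknown width, on which the constant does not depend.

The construction relies on an edge having much more energy at coarse scales than at fine ones. Coarse coefficients can therefore steer a large rotation of the fine ones while hardly affecting distances. Section 4 derives from them a continuous gate for each polynomial band, and shows that few gates are open together. Section 5 uses these gates as the angles of rotations toward Alpert bases, and proves (1.1). Section 6 gives the approximation theorem.

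Section 7 computes $\Phi$ and $\Phi^{-1}$ in $O(N)$ operations for $N$ pixels. Section 8 shows that quantizing $\Phi f$ codes the same images with $R$ bits and distortion $O(R^{-\bar\alpha})$. This removes the factor $(\log R)^{\bar\alpha}$ of [15].

The exact rate is proved at the prescribed exponent $\bar\alpha$. For $2\le\alpha<\bar\alpha$ we lose a factor $M^\varepsilon$, whereas a best bandelet basis adapts exactly. The constants are very large, and no claim is made about practical image sizes or about denoising.

## 2 Wavelets and Geometrically Regular Images

We use the following form of the image model of [13, 15].

**DEFINITION 2.1** Let $\alpha\ge2$. A function $f$ on $[0,1]^2$ is *$C^\alpha$-geometrically regular* if it is the restriction of $\tilde f*h_s$ for some $0\le s\le1$. Here $h_s=s^{-2}h(\cdot/s)$, $h_0$ is the Dirac mass, and $h$ is $C^\infty$, supported in the unit disc, with integral 1. The function $\tilde f$ is bounded on $\mathbb R^2$. There are a finite union $\Gamma\subset(0,1)^2$ of compact regular $C^1$ arcs, a nonempty finite set $Z$ of junctions, and a constant $B$ such that:

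- (a) On every disc that misses $\Gamma$, $\|\tilde f\|_{C^\alpha}\le B$.
- (b) For $x^0\in\Gamma\setminus Z$, consider the disc of center $x^0$ and radius $\operatorname{dist}(x^0,Z)/B$. After possibly exchanging the coordinates, $\Gamma$ coincides in this disc with a graph $x_2=\gamma(x_1)$, and
$$\tilde f=G+J\,\mathbf 1_{x_2>\gamma(x_1)}. \tag{2.1}$$
The functions $G,J\in C^\alpha(\mathbb R^2)$ and $\gamma\in C^\alpha(\mathbb R)$ have norms at most $B$, and $|\gamma'|\le2$.

Condition (b) quantifies the absence of tangential intersections. The contrast $J$ may vanish. This model is narrower than that of [15]: the edges avoid the border, and the kernel is smooth with integral 1.

Fix $\bar\alpha\ge2$ and $0<\varepsilon<1$, and set
$$p=\lceil\bar\alpha\rceil,\qquad \eta=\frac{\varepsilon}{50\bar\alpha^2},\qquad \beta=\lceil2\bar\alpha/\eta^2\rceil,\qquad d=2\beta p. \tag{2.2}$$
Take an orthonormal Daubechies wavelet basis of $L^2([0,1]^2)$, adapted to the border as in [8], of class $C^\beta$ and with at least $8\beta$ vanishing moments. At scale $2^{-j}$, the three coefficients at a position $x\in\{0,\dots,2^j-1\}^2$ form a vector $f_j[x]\in\mathbb R^3$. We call $x$ a *pixel*. All operators below act separately on the three components. The wavelets at $x$ are supported at distance less than $K2^{-j}$ from $2^{-j}x$, with $K\ge1$. Away from the border they are $2^j\psi(2^j\cdot-x)$, where $\psi$ is $\mathbb R^3$-valued.

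## 3 Review of Stable and Adaptive Approximations

### 3.1 Frames and Best Bases

Thresholding curvelet coefficients is nearly optimal for $\alpha=2$ [4]. The lack of a fixed representation that does as well for $\alpha>2$ is pointed out in [10]. Bandelets [13, 15] and surflets [5] reach higher orders by coding a segmentation and polynomial curves together with the coefficients. From [15] we keep the idea of retransforming wavelet coefficients with Alpert bases along polynomial bands.

### 3.2 Nonlinear Multiscale Transforms

Adaptive lifting [6, 17] avoids side information by basing each decision on data available to the decoder. Edge-adapted ENO transforms [2] predict fine scales from detected edges and obtain rates similar to those of curvelets. Their stencil selection is discontinuous. The stability of nonlinear multiscale transforms is studied in [16], but we know of no stable one that reaches $M^{-\alpha}$ for $\alpha>2$.

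There is a heuristic reason to avoid prediction. A small displacement of an edge changes each scale $\sqrt2$ times more than the previous one, so an exact predictor amplifies errors. We use coarse scales only to rotate fine ones.

### 3.3 Lipschitz Encoders and Decoders

The closest stability result is due to Cohen, DeVore, Petrova and Wojtaszczyk [9]. For a compact subset of a Hilbert space and each $M$, they obtain a Lipschitz encoder and decoder with $O(M)$ parameters whose error is of the order of the $M$th entropy number. These maps come from an exponentially large net, the Johnson–Lindenstrauss lemma and Kirszbraun's theorem. They change with $M$ and are not invertible. Mahabadi et al. [14] use the same tools to embed finite sets with nested coordinates, with a distortion that grows with the set. Our transform is explicit, bijective and independent of $M$.

Three other classical ideas are used. A rotation whose angle varies sl\-owly with the logarithm of the norm is nearly isometric, as in John's spiral [11]. Rotations determined by earlier coordinates preserve Gaussian measure [18]. Distant parameters can share coordinates through a coloring, as in Assouad's embedding [3].

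## 4 Geometry from Coarse Wavelet Coefficients

An integer $k\ge5$ will be chosen in Theorem 5.1. Finitely many coarse scales are left unchanged, so we fix a large $j$ with $q=\lfloor\eta j\rfloor\ge k$. Lengths are measured in pixels of this scale. A coarser coefficient $f_{j'}[x']$ is *located* at $2^{j-j'}x'$. We write $tS$ for the concentric dilate of a square or an interval $S$.

### 4.1 Squares and Bands

The *corner* is the square $[0,2^{j-\lfloor q/2\rfloor})^2$. The allowed *sides* are the numbers
$$n_l=2^{\lfloor j(1-1/\bar\alpha)\rfloor-lq}\ge2^{4q},\qquad l=0,1,\dots$$
The smallest is less than $2^{5q}$. For each allowed side $n$, we use the squares $S=2Q$, with $Q$ dyadic of side $n/2$, that lie in the image and miss the corner. By parity, the squares of one side form four *layers* of disjoint squares. Layers are ordered by decreasing side. There are at most $8/\eta$ of them.

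Let $S=I\times I'$ have center $c$, and put $S^*=I\times9I'$. A horizontal *band* $\tau$ of $S$, of *index* $i\in\{k,\dots,q\}$ and width $w=4^i$, is defined by a polynomial
$$\theta(x_1)=\frac{w}{p+1}\sum_{r=0}^p\nu_r\Big(\frac{x_1-c_1}{n}\Big)^r,\qquad \nu\in\mathbb Z^{p+1},\qquad |\theta'|\le3\ \text{ on }3I. \tag{4.1}$$
Put $u_\tau(x)=x_2-\theta(x_1)$. The *core* of $\tau$ is $\{x\in S^*:|u_\tau|\le w\}$, and is required to be nonempty. The *pixels* of $\tau$ are those of $S$ with $|u_\tau|<2w$. There are at most $4wn$ of them. Vertical bands, and all objects attached to them, are defined by exchanging the coordinates.

Let $\zeta:\mathbb R\to[0,1]$ be a $C^\beta$ spline equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. The *window* of $\tau$ is $\omega_\tau=\prod_\varphi\zeta(\varphi)$, where $\varphi$ runs over six polynomial *phases*:
$$\pm\frac{u_\tau}{w}-1,\qquad i(i+1)\Big(\pm\frac{x_r-c_r}{n}-\frac14-\frac1{i+1}\Big),\quad r=1,2. \tag{4.2}$$
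Their gradients are bounded by 1 on $3S$. The window vanishes at pixels outside $\tau$. The last four factors shrink as $i$ grows, which gives the following property.

**(W)** If $x$ lies in the core of $\tau$, and either $x\in Q$ or some band of $S$ of larger index has a nonzero window at $x$, then $\omega_\tau(x)=1$.

### 4.2 Gates

The *guide* $z=z_i$ of a band of index $i$ is the vector of wavelet coefficients $f_{j'}[x']$, with $j-i\le j'<j$, located in $S^*$. Cut $I$ into $2p+1$ equal intervals. This cuts $S^*$ into *strips* $\Sigma_0,\dots,\Sigma_{2p}$. Let $\|z\|_{\Sigma_r}$ and $\|z\|_{\rm off}$ be the norms of $z$ in $\Sigma_r$ and outside the core.

Let $v$ be the vector to be rotated, which is specified in Section 5.2. With $\chi(t)=\min(1,\max(0,t-1))$, the *gate* of $\tau$ is
$$g_\tau=\min\Big\{\chi\Big(\frac8i\log_2\frac{\|z\|}{\|v\|}\Big),\ \ \min_r\chi\Big(\frac{i\|z\|_{\Sigma_r}}{4\|z\|}\Big),\ \ 1-\chi\Big(\frac{i\|z\|_{\rm off}}{\|z\|}\Big)\Big\}.$$
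We set $g_\tau=0$ if $z=0$ or $v=0$. The band is *active* if $g_\tau>0$, which implies
$$\|z\|>2^{i/8}\|v\|,\qquad \min_r\|z\|_{\Sigma_r}>\tfrac4i\|z\|,\qquad \|z\|_{\rm off}<\tfrac2i\|z\|. \tag{4.3}$$
For $v\ne0$, the gate equals 1 when
$$\|z\|\ge2^{i/4}\|v\|,\qquad \min_r\|z\|_{\Sigma_r}\ge\tfrac8i\|z\|,\qquad \|z\|_{\rm off}\le\tfrac1i\|z\|. \tag{4.4}$$

**PROPOSITION 4.1** *There is an integer $D=D(p)$ such that two active bands with the same square, orientation and index have parameters satisfying $|\nu-\nu'|_\infty<D$.*

PROOF: Each strip contains a point of both cores. Otherwise its norm would be at most the sum of the two norms outside the cores, contrary to (4.3). The even strips thus give $p+1$ abscissas, at least $n/(2p+1)$ apart, where the two polynomials differ by at most $2w$. Lagrange interpolation bounds $\nu-\nu'$. □

The *color* of a band is $\nu$ modulo $D$. For each square, orientation, index and color, at most one band is active.

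## 5 Stable Bandeletization

### 5.1 Alpert Bases

For $0\le\ell\le\log_2n$, partition the pixels of a band into *cells of generation $\ell$*. In a cell, $x_1$ ranges over a dyadic subinterval of $I$ of length $n2^{-\ell}$, and $u_\tau$ over a dyadic interval of length $2^{-\lfloor\eta\ell\rfloor}$. Let $V_\ell$ be the space of functions that are polynomials in $x$ of degree at most $d$ on each cell. These spaces increase, and
$$\dim V_\ell\le Cw\,2^{(1+\eta)\ell}. \tag{5.1}$$
The last one contains every function, since its cells have at most one pixel.

Following [1, 15], take an orthonormal basis of the polynomials on each cell of generation 0. Then, for each cell, add an orthonormal basis of the orthogonal complement of its polynomials in the piecewise polynomials on its children. Each cell contributes $O(1)$ vectors supported in it. Listing them by generation gives an orthonormal basis whose first $\dim V_\ell$ vectors span $V_\ell$.

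### 5.2 Rotation of Wavelet Coefficients

To each square, orientation, index and color, we assign a *register*, which is a list of $4wn$ pixels of the corner. One square needs at most $Cn4^q$ such pixels. Since $n\ge2^{4q}$, all squares together need at most $C4^{j-q}$. The corner has at least $4^j2^{-q}$ pixels, so for large $j$ the registers can be chosen disjoint.

Let $B_\tau$ be the isometry that maps a function on the pixels of $\tau$ to its Alpert coefficients, written in the register of $\tau$ and padded with zeros. Define
$$R_\tau=\exp\big(\tfrac\pi2g_\tau(C_\tau-C_\tau^{\mathsf T})\big),\qquad C_\tau y=B_\tau(\omega_\tau y). \tag{5.2}$$
For each pixel $x$ of $\tau$, this operator rotates the plane $(\delta_x,B_\tau\delta_x)$ by the angle $\frac\pi2g_\tau\omega_\tau(x)$.

Let $U_S$ be the product of the $R_\tau$ over the bands of $S$, applied in a fixed order of increasing index. To *process* $S$, replace the current values $v$ on $S$ and on all its registers by $U_Sv$. The gates are computed from this $v$ and from the original coarser wavelet coefficients. Starting from $f_j$, we process the layers in order and call the result $\Phi_jf$. The transform $\Phi f$ consists of the $\Phi_jf$ and of the unchanged coarse coefficients.

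For a given $f$, we thus have $\Phi_jf=U_jf_j$ with $U_j$ orthogonal. Hence $\Phi f$ lists the coefficients of $f$ in an orthonormal basis that depends on $f$.

Each register is used by at most one active band. If $y$ vanishes on the corner, then $U_jy$ therefore equals $B_\tau(a_\tau y)$ in the register of each active band, and $a_0y$ elsewhere, where
$$a_\tau=\sin\big(\tfrac\pi2g_\tau\omega_\tau\big)\prod_{\tau'\text{ before }\tau}\cos\big(\tfrac\pi2g_{\tau'}\omega_{\tau'}\big),\qquad a_0=\prod_\tau\cos\big(\tfrac\pi2g_\tau\omega_\tau\big). \tag{5.3}$$
These weights satisfy $a_0^2+\sum_\tau a_\tau^2=1$.

**THEOREM 5.1** *If $k=k(\bar\alpha,\varepsilon)$ is large enough, then $\Phi$ is a bijection from $L^2([0,1]^2)$ onto $\ell^2$ that satisfies (1.1). Moreover, $\|\Phi_jf\|=\|f_j\|$, and $\Phi(tf)=t\Phi f$ for all real $t$. If the wavelet coefficients are independent standard Gaussian variables, so are the transformed coefficients.*

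PROOF: *Inversion and invariance.* Processing a square preserves $\|v\|$, and its gates depend on $v$ only through $\|v\|$. Once the coarser scales are known, the layers can thus be undone in reverse order. Induction on $j$ gives bijectivity. Homogeneity holds because gates are functions of ratios of norms.

For fixed guides, $v\mapsto U_Sv$ rotates each sphere centered at 0, so it preserves standard Gaussian measure. For a Gaussian input, $\Phi_jf$ is therefore standard Gaussian conditionally on the coarser input scales. These scales determine the coarser outputs, which proves the last assertion.

*One square.* Consider a Lipschitz path of inputs, and denote derivatives by dots. Where $v\neq0$, the gates are locally Lipschitz. Almost everywhere, inactive gates have zero derivative, and active ones satisfy
$$|\dot g_\tau|\,\|v\|\le C\Big(i\frac{\|\dot z\|}{\|z\|}+\frac{\|\dot v\|}{i\|v\|}\Big)\|v\|\le C\big(i2^{-i/8}\|\dot z\|+i^{-1}\|\dot v\|\big), \tag{5.4}$$
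by (4.3). Let $T_\tau$ be the product of the rotations of $S$ that follow an active band $\tau$. It acts as the identity on the register of $\tau$. Hence
$$\dot U_SU_S^{-1}=\tfrac\pi2(X-X^{\mathsf T}),\qquad X=\sum_{\tau\text{ active}}\dot g_\tau\,C_\tau T_\tau^{-1}.$$
The terms of $X$ have orthogonal ranges, and $\|C_\tau\|\le1$. Thus $\|\dot U_S\|^2\le\pi^2\sum_\tau\dot g_\tau^2$. There are $O(1)$ active bands of each index, so
$$\|\dot U_S\|^2\|v\|^2\le\frac Ck\|\dot v\|^2+C\sum_{i\ge k}i^22^{-i/4}\|\dot z_i\|^2, \tag{5.5}$$
where the sum includes both orientations and $C$ does not depend on $k$. On the set where $v=0$, the derivatives of $v$ and $U_Sv$ vanish almost everywhere. In particular, $U_Sv$ and $U_S^{-1}v$ are Lipschitz functions of $v$ and the guides.

*All squares.* In a layer, the vectors $v$ have disjoint supports and the sets $S^*$ have bounded overlap. Since $(U_Sv)^{\cdot}=U_S\dot v+\dot U_Sv$, one layer changes the speed $\sigma$ of the path at scale $j$ by at most $C(k^{-1/2}\sigma+H_j)$, where
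$$H_j^2=\sum_{i\ge k}i^22^{-i/4}\sum_{j-i\le j'<j}\|\dot f_{j'}\|^2,\qquad \sum_jH_j^2\le\|\dot f\|^2\sum_{i\ge k}i^32^{-i/4}.$$
There are at most $8/\eta$ layers. Summing squares over $j$ and taking $k$ large gives
$$(1-\varepsilon)\|\dot f\|\le\|(\Phi f)^{\cdot}\|\le(1+\varepsilon)\|\dot f\|.$$
On finitely many scales, $\Phi$ and $\Phi^{-1}$ are Lipschitz. Integrating along a segment gives the upper bound in (1.1). Integrating along the preimage of a segment gives the lower bound. Both pass to the limit over the scales. □

## 6 Approximation by Thresholding

Let $f_M$ be the image under $\Phi^{-1}$ of the $M$ largest coefficients of $\Phi f$. The inverse recomputes every gate from these coefficients alone.

**THEOREM 6.1** *Let $f$ be $C^\alpha$-geometrically regular, with $2\le\alpha\le\bar\alpha$. There is a constant $C$, independent of the blur width $s$, such that for all $M\ge1$,*
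$$\|f-f_M\|^2\le CM^{-\alpha}\ \text{ if }\alpha=\bar\alpha,\qquad \|f-f_M\|^2\le CM^{-\alpha+\varepsilon}\ \text{ if }\alpha<\bar\alpha.$$

PROOF: The following lemma, proved in Appendix A, treats one scale.

**LEMMA 6.2** *There is a constant $C$, independent of $s$, with the following properties for all $j\ge C$ and $m\ge1$. One has $\|f_j\|^2\le C2^{-j}$, and $\Phi_jf$ has squared norm at most $C(2^{-j}m^{-2\alpha}+4^{-j\alpha})$ outside a set of positions of size at most*

*(i) $C2^{j/\alpha}m2^{10q}$ in all cases;*

*(ii) $C2^{j/\alpha}m^{3/2}$ if $\alpha=\bar\alpha$ and $m\le2^{20q}$. This set can be specified with $C2^{j/\alpha}$ bits.*

Suppose that $\alpha=\bar\alpha$. By (i), the size bound in (ii) holds for every $m\ge1$. Choose $j_0$ and $j_1$ with $4^{j_0}\asymp M\asymp2^{j_1/\alpha}$. Keep all coefficients for $j\le j_0$, and none for $j>j_1$. In between, apply the lemma with
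$$m_j=2^{3(j_1-j)/(5\alpha)}.$$
Scale $j$ then uses at most $CM2^{-(j_1-j)/(10\alpha)}$ coefficients. Its squared error is at most $CM^{-\alpha}2^{-(j_1-j)/5}+C4^{-j\alpha}$. Summing, $CM$ coefficients approximate $\Phi f$ with squared error $CM^{-\alpha}$.

If $\alpha<\bar\alpha$, the same choices in (i) give this error with $CM^{1+10\eta\alpha}$ coefficients, and $\alpha/(1+10\eta\alpha)\ge\alpha-\varepsilon$. In both cases, (1.1) transfers the error from the coefficients to the image. □

The result survives perturbations of the model. If $f$ is $C^{\bar\alpha}$-geometrically regular and $f'\in L^2$ is arbitrary, then (1.1) gives
$$\|f'-f'_M\|\le CM^{-\bar\alpha/2}+\tfrac{1+\varepsilon}{1-\varepsilon}\|f'-f\|.$$

## 7 Fast Transform

An image of $N=4^{j_{\max}}$ pixels is identified with its $N$ wavelet coefficients at the scales $j<j_{\max}$. The transform is a bijection of this space. We count operations on real numbers, including elementary functions.

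**THEOREM 7.1** *Both $\Phi$ and $\Phi^{-1}$ can be computed with at most $C(\bar\alpha,\varepsilon)N$ operations.*

PROOF: The wavelet transform has linear cost, and the number of layers is bounded. It is thus enough to process a square, or undo its processing, in $O(n^2)$ operations.

(1) *Guide norms.* Compute cumulative sums of squared coefficients along the rows and columns of each guide scale, at cost $O(n^2)$. The norm of a guide in a strip, or outside a neighborhood $|x_2-\theta(x_1)|\le W$, then costs $O(n)$.

(2) *Active bands.* Fix an orientation and an index. If the strip condition in (4.3) fails, no band is active. Otherwise, let $W=n,n/2,\dots,w$. Rounding the coefficients of an active curve to multiples of $W/(p+1)$ gives a curve outside whose $2W$-neighborhood the guide has norm less than $2\|z\|/i$. By the proof of Proposition 4.1, only $O(1)$ curves of this grid pass that test.

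There are $O(1)$ possible roundings for $W=n$, and each has $O(1)$ refinements at the next width. Keeping only those that pass finds all active bands in $O(n\log n)$ operations.

(3) *Rotations.* An Alpert transform or its transpose needs one orthogonalization of bounded size per nonempty cell. It costs $O(wn\log n)$.

Steps (2) and (3) cost $O(4^qn\log n)$ over all indices. This is $O(n^2)$, because $4^q\le\sqrt n$. □

## 8 Compression

The coder sends the positions and quantized values of some coefficients of $\Phi f$. The decoder sets the others to zero and applies $\Phi^{-1}$.

**THEOREM 8.1** *Let $f$ be $C^{\bar\alpha}$-geometrically regular. For each $R\ge1$, there is such a code of at most $R$ bits whose reconstruction $f^R$ satisfies $\|f-f^R\|^2\le CR^{-\bar\alpha}$, with $C$ independent of $R$ and $s$.*

PROOF: Write $\alpha=\bar\alpha$. Round the $CM$ coefficients kept in the proof of Theorem 6.1 to multiples of $M^{-(\alpha+1)/2}$. This adds $CM^{-\alpha}$ to the squared error. That proof also shows that the $r$th largest coefficient is $O(r^{-(\alpha+1)/2})$. The values therefore cost
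$$C\sum_{r\le CM}\log_2\big(2+C(M/r)^{(\alpha+1)/2}\big)\le CM\ \text{ bits}.$$
Positions need no coding for $j\le j_0$. When $m_j\le2^{20q}$, they cost $C2^{j/\alpha}$ bits by Lemma 6.2(ii). Otherwise $j\le C(j_1-j)$, and listing them costs $CM(j_1-j)2^{-(j_1-j)/(10\alpha)}$ bits. The total is $O(M)$. Taking $M$ proportional to $R$ and using (1.1) ends the proof. □

This rate cannot be improved, even on a ball of $C^{\bar\alpha}$ functions, whose $\delta$-entropy is of order $\delta^{-2/\bar\alpha}$ [12].

## Appendix A: Proof of Lemma 6.2

Constants may depend on $\bar\alpha,\varepsilon,\alpha,\tilde f$ and $h$, but not on $j$, $m$ or $s$. We take $j$ large and use pixel units.

### A.1 Regularity of Wavelet Coefficients

Put $F=2^jf_j$ and $b=1+s2^j$. Vanishing moments give $|F|\le Cb^{-8\beta}$. If $b\ge2^{q/4}$, then $\|f_j\|\le C2^{-j\alpha}$ and the lemma is trivial. So assume that $b<2^{q/4}$.

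Let $E$ be the set of pixels within distance $Kb$ of the edges. Outside $E$ one has $|F|\le C2^{-j\alpha}$, so
$$|E|\le Cb2^j,\qquad \|f_j\mathbf 1_E\|^2\le C2^{-j}b^{1-16\beta},\qquad \|f_j\mathbf 1_{E^c}\|\le C2^{-j\alpha}. \tag{A.1}$$
This proves $\|f_j\|^2\le C2^{-j}$. As $U_j$ is orthogonal, it remains to approximate $U_j(f_j\mathbf 1_E)$. For large $j$, every square $2Q$ of an allowed side that meets $E$ lies in the image and misses the corner. In particular, (5.3) applies to $f_j\mathbf 1_E$.

A point is *far* for the index $i$ if its distance to the edges exceeds $K(2^i+b)$. Guide coefficients at far points are $O(2^{-j'(\alpha+1)})$. Their total norm thus satisfies
$$\|z\|_{\rm far}\le Cn2^{-j}\,2^{(i-j)\alpha}. \tag{A.2}$$

Set $\mu(\lambda)=2^j(\lambda2^{-j})^\alpha$. A square $S$ is an *edge square* if it meets $E$, satisfies $\mu(n)\le1$, and lies at distance at least $C_0n$ from the junctions. The constant $C_0$ is chosen so that (2.1) holds on $50S$. In the coordinates of (2.1), put
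$$\gamma_j(t)=2^j\gamma(2^{-j}t),\qquad e(x)=x_2-\gamma_j(x_1),\qquad \hat J(t,r)=J\big(2^{-j}(t,\gamma_j(t)+r)\big).$$
On a set of diameter $\lambda$, Taylor polynomials approximate $\gamma_j$ within $C\mu(\lambda)$, and $\hat J$ within $C2^{-j}\mu(\lambda)$. Let $\tilde e$ be obtained from $e$ by replacing $\gamma_j$ with its Taylor polynomial at the center of $S$.

**LEMMA A.1** *Let $\Delta$ be a set of pixels of diameter at most $\lambda$ in an edge square.*

*(a) If $e$ varies by at most $\rho$ on $\Delta$, then a polynomial of degree at most $\beta p$ approximates $F$ on $\Delta$ within*
$$Cb^{-8\beta}\big((\rho+b\lambda2^{-j})^\beta+\mu(\lambda)\big)+C2^{-j\alpha}.$$

*(b) Let $a$ be a product of the form (5.3) involving $L$ bands. Suppose that each phase varies by at most $\rho$ on $\Delta$, or stays on one side of $[0,1]$. Then a polynomial of degree at most $\beta p$, bounded by 2 on $\Delta$, approximates $a$ on $\Delta$ within $C(L\rho)^\beta$.*

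PROOF: (a) The kernel $\kappa(t)=\int\psi(t+s2^jr)h(r)\,dr$ is supported in the disc of radius $Kb$. Vanishing moments give $\|\kappa\|_{C^\beta}\le Cb^{-8\beta-2}$. Up to the contribution $O(2^{-j\alpha})$ of $G$,
$$F(x)=\iint_{r>0}\hat J(x_1+t,r)\,\kappa\big(t,\gamma_j(x_1+t)+r-x_2\big)\,dr\,dt.$$
Since $|\gamma_j''|\le C2^{-j}$, the second argument of $\kappa$ varies on $\Delta$ by at most $\rho'=\rho+Cb\lambda2^{-j}$. If $\rho'\ge1$ or $\mu(\lambda)\ge1$, use the zero polynomial. Otherwise only a set of $(t,r)$ of area $Cb^2$ contributes. For each such pair, replace $\hat J(\cdot+t,r)$ and $\gamma_j(\cdot+t)$ by Taylor polynomials, and expand $\kappa$ to degree $\beta-1$ in its second argument. The error is at most $C\|\kappa\|_{C^\beta}(\rho'^\beta+\mu(\lambda))$. Integration proves (a).

(b) As a function of its phases, $a$ has partial derivatives of order $\beta$ bounded independently of $L$. Expand it to degree $\beta-1$ in the phases that vary by at most $\rho$. The other phases contribute constants. If the error exceeds 1, use the zero polynomial. □

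Multiplying these two polynomials approximates $aF$ with degree at most $d$.

### A.2 Opening of the Gates

We first show that an edge is visible in a bounded number of scales.

**LEMMA A.2** *There are $r_0$ and $c>0$ with the following property. Let $P$ be a polynomial in one variable of degree at most $p$. Let $x^0$ lie on the graph of an affine function $L$ with $|L'|\le2$. Then*
$$H(x)=P(x_2-L(x_1))\,\mathbf 1_{x_2>L(x_1)}$$
*has a wavelet coefficient of modulus at least $c\max_{[0,1]}|P|$, at a scale $2^{-r}$ with $0\le r\le r_0$, located within $K+2$ of $x^0$.*

PROOF: Normalize $\max_{[0,1]}|P|=1$, and translate by integers so that $x^0\in[0,1]^2$. Some wavelet with $r\ge0$ whose support meets the unit disc around $x^0$ has a nonzero coefficient. Otherwise $H$ would agree on this disc with a finite sum of $C^\beta$ scaling functions, although it is not $C^p$ there. That coefficient is continuous in $(P,L,x^0)$, which ranges over a compact set. A finite cover gives $r_0$ and $c$. □

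Let $i_*$ be the least integer with $2^{i_*}\ge C_1b^2$, where $C_1\ge2^k$ is a large constant. For large $j$, we have $k\le i_*\le q$.

When $v=0$ in a square, its gates have no effect on $\Phi_jf$. In the rest of this appendix we then give them their limits as $v\to0$. Proposition 4.1 and (5.3) remain valid, and (4.4) opens the gate whenever $z\ne0$.

**LEMMA A.3** *Let $S$ be an edge square with $\max_{3S\cap E}|F|\ge\mu(n)/\sqrt n$. Then some band of $S$ of index $i_*$ has gate 1. Its core contains $S\cap E$ and the edge above $I$.*

PROOF: Write $i=i_*$ and $\delta=2^i$. The constants below do not depend on $C_1$. Let $P(t,r)$ be the Taylor polynomial of $\hat J$ at $(c_1,0)$, and put
$$A=\max_{I\times[0,\delta]}|P|,\qquad \mathcal E=4^{-j}nA^2.$$
By equivalence of norms on polynomials, $|\hat J|\le CA+C(n2^{-j})^\alpha$ on $5I\times[0,C\delta]$. The same bound holds for $|F|$ on $3S\cap E$. Since $\mu(n)/\sqrt n\ge2^{j/2}(n2^{-j})^\alpha$, the hypothesis gives $A\ge c\mu(n)/\sqrt n$. Hence
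$$(n2^{-j})^\alpha\le C2^{-j/2}A,\qquad (n2^{-j})^{2\alpha}\le C\mathcal E. \tag{A.3}$$

*Upper bounds.* Before $S$ is processed, the image of $f_j\mathbf 1_E$ is zero in the registers of $S$, and is bounded pointwise by $|f_j|\mathbf 1_E$ on $S$. With (A.1) and (A.3), this gives $\|v\|^2\le Cb\mathcal E$. By (A.2) and (A.3), $\|z\|_{\rm far}^2\le C(n2^{-j})^2\mathcal E$.

The other guide wavelets are supported in a region of $Cn\delta$ pixels, where the blurred second term of (2.1) is $O(A)$. The contribution of $G$ obeys the bound (A.2). Bessel's inequality therefore gives $\|z\|^2\le C\delta\mathcal E$.

*Lower bound.* Markov's inequality gives $|\partial_tP|\le CA/n$. By equivalence of norms, the base of each strip thus contains an interval of length $cn$ on which $\max_{0\le r\le\delta}|P(t,r)|\ge cA$. Fix $t_0$ in this interval, and let $L$ be the tangent to $\gamma_j$ at $t_0$.

Within distance $C\delta$ of $(t_0,\gamma_j(t_0))$, compare the second term of (2.1) with $P(t_0,x_2-L(x_1))\mathbf 1_{x_2>L(x_1)}$. Their mean absolute difference is at most
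$$CA\big(2^{-j/2}+\delta/n+\delta2^{-j}\big).$$
Since $\int h=1$, blurring changes the wavelets of widths between $\delta2^{-r_0}$ and $\delta$ by a relative amount $O(b/\delta)=O(1/C_1)$ in the uniform norm. The contribution of $G$ is negligible by (A.3).

Take $C_1>2^{r_0}$ large, and then $j$ large. Lemma A.2, rescaled by $\delta$, gives a guide coefficient of modulus at least $c2^{-j}\delta A$ within $C\delta$ of $(t_0,\gamma_j(t_0))$. Using $cn/\delta$ separated values of $t_0$, we obtain $\|z\|_{\Sigma_r}^2\ge c\delta\mathcal E$ for every $r$.

*The band.* Round the Taylor polynomial of $\gamma_j$ to the grid (4.1). The result has slope at most 3 on $3I$, and lies within $w/2+C$ of $\gamma_j$ on $I$. Since $w=\delta^2$, its core contains all points of $S^*$ that are not far. Consequently,
$$\|z\|\ge cC_1^{1/4}2^{i/4}\|v\|,\qquad \|z\|_{\Sigma_r}\ge c\|z\|,\qquad \|z\|_{\rm off}\le C2^{-j/\bar\alpha}\|z\|.$$
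These inequalities imply (4.4) for large $C_1$ and $j$. □

Such a square $S=2Q$ is said to be *detected*. By (W) and (5.3), it has the following property.

**(D)** The weights $a_\tau$ of its bands of index greater than $i_*$ vanish on $E$. On $Q\cap E$, so do $a_0$ and the weights of all bands of smaller squares.

### A.3 Proof of Part (i)

Here factors of the form $2^{O(q)}$ are affordable, so the active bands may have any geometry. Put $\lambda=2^{j(1-1/\alpha)}/(m2^q)$. Then $\lambda\le n_0$ and $\mu(\lambda)=(m2^q)^{-\alpha}$.

A single pixel lies in $O(q)$ active bands, and produces $O(j)$ Alpert coefficients in each. It is thus represented exactly by $O(j^2)$ outputs. If $\lambda<2^{5q}$, then $|E|\le C2^{j/\alpha}m2^{7q}$, and treating each pixel in this way proves (i). Assume now that $\lambda\ge2^{5q}$.

*Segmentation.* Select the maximal dyadic squares $Q$ for which $2Q$ is an edge square of side at most $\lambda$. The largest eligible side is at least $\lambda2^{-q}$. A selected square of a smaller side $n$ lies within $C2^qn$ of a junction, so there are $O(2^q)$ of each smaller side. The total number is at most $C2^{j/\alpha}m2^{2q}$, and their sides sum to $O(2^j)$. At most $Cb2^{5q}$ pixels of $E$ are left uncovered, and they are treated individually.

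If $2Q$ does not satisfy the hypothesis of Lemma A.3, then $|F|\le\mu(\lambda)$ on $Q\cap E$. Discarding all such pixels costs a squared error of at most $4^{-j}|E|\mu(\lambda)^2\le C2^{-j}m^{-2\alpha}$.

*Cuts.* Let $2Q$ be detected. By (D), only $O(q)$ active bands matter on $Q\cap E$, and their squares are at least as large as $2Q$. Fix one of them, $\tau$, say horizontal. Put $\rho=2^{-\lfloor\eta q\rfloor}$, and divide $\tau$ into $O(2^{3q})$ *rows* $u_0\le u_\tau<u_0+\rho$, with $u_0\in\rho\mathbb Z$.

Let $\varphi$ range over $\tilde e$ and the phases of these $O(q)$ bands. In each row, cut the axis wherever a nonconstant polynomial $t\mapsto\varphi(t,\theta(t)+u_0)$ takes a value in $\rho\mathbb Z\cap[-2^q,2^q]$. A pixel of the row has $x_2=\lceil\theta(x_1)+u_0\rceil$, so $O(1)$ further cuts separate the pixels of $Q$ from the others. Each row has $O(2^{3q})$ cuts. A pixel lying on a cut is treated as a separate piece.

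*Error.* Consider the pixels of $Q$ in one row, between two consecutive cuts. There each $\varphi$ either varies by $O(\rho)$, or has constant sign and modulus at least $2^q-C$. If the second case holds for $\tilde e$, these pixels lie outside $E$, and we use the zero polynomial. Otherwise $e$ varies by $O(\rho+\mu(\lambda))$, and Lemma A.1 applies.

We have $b\lambda2^{-j}\le\rho$, and (2.2) gives $(q\rho)^\beta\le C2^{-j\alpha}\le C\mu(\lambda)$. Also $|F|\le C\mu(\lambda)$ outside $E$. Hence $a_\tau F\mathbf 1_{Q\cap E}$ is within $C\mu(\lambda)$ of a function $H_{\tau,Q}$, supported in $Q$, which is a polynomial of degree at most $d$ between consecutive cuts of each row.

Over all $Q$ and $\tau$, there are $O(2^{2q}2^j)$ pixels in the sets $\tau\cap Q$. The total squared error is thus at most $C4^{-j}2^{2q}2^j\mu(\lambda)^2\le C2^{-j}m^{-2\alpha}$.

*Number of coefficients.* By (5.1), $\dim V_q\le C2^{4q}$. A cell of generation $\ell\ge q$ lies in one row. Its Alpert vectors are orthogonal to $H_{\tau,Q}$ unless its closed base contains a cut of that row. One cut affects at most $\sum_{\ell\le j}2\cdot2^{\eta\ell}\le C2^q$ cells. So $H_{\tau,Q}$ has $O(2^{7q})$ nonzero coefficients. Summing over $\tau$ and $Q$ gives $C2^{j/\alpha}m2^{10q}$. □

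### A.4 Proof of Part (ii)

Now $\alpha=\bar\alpha$ and $m\le2^{20q}$. If $b>m^{1/16}$, then (A.1) allows us to keep no coefficient. So assume that $b\le m^{1/16}$. Put $n=n_0$ and $W=4^{i_*}\le Cb^4$. By (2.2),
$$b2^{-j/\alpha}\le m^{-2\alpha}. \tag{A.4}$$

*Stray bands.* An active band of a square of side $n$ is *stray* if, in some strip, every point of its core is far. By (4.3), it then satisfies $\|v\|\le\|z\|\le i\|z\|_{\rm far}$.

Set the gates of stray bands to zero, and leave all other gates at their actual values. In a square with a stray band, this changes $U_Sv$ by at most $2\|v\|$. Telescoping over the four layers and using (A.2), the output changes in squared norm by at most
$$Cq^24^{(q-j)\alpha}\le C2^{-j}m^{-2\alpha}.$$
We may thus work with this modified orthogonal operator. The band of Lemma A.3 is not stray, so (D) still holds.

*Good squares.* A square of side $n$ meeting $E$ is *good* if its distance to the junctions is at least $(C_0+2)n$ and $\max_{S\cap E}|F|\ge n^{-1/2}$. By (A.4), the pixels of $E$ that lie in some other square of side $n$ have energy at most
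$$C4^{-j}(bn+b2^j/n)\le C2^{-j}m^{-2\alpha}.$$
If $S$ is good, then every square of side $n$ meeting $S\cap E$ is detected. By (D), all the remaining energy of $f_j\mathbf 1_E$ goes to bands of index at most $i_*$ in good squares.

Let $\tau$ be such a band, in a good square $S$. In the product defining $a_\tau$, keep only the bands $\tau'$ of index at most $i_*$ whose squares meet $S\cap E$. Call the result $a'_\tau$. It involves $O(i_*)$ bands, and equals $a_\tau$ on $E$ by (W). So $a'_\tau F$ differs from $a_\tau F\mathbf 1_E$ by $O(2^{-j\alpha})$.

*Alignment.* Each of these bands, including $\tau$, has in every strip a point of its core within $CW$ of the edge. The direction of the edge varies by $O(n2^{-j})$ on $50S$, and $W/n\to0$. The first and last strips thus show that the edge is a $C^\alpha$ graph, of slope at most 4, in the orientation of the band. Its Taylor polynomial is within $CW$ of the central curve at $p+1$ separated points, and hence on any fixed dilate of the base.

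It follows that $u_{\tau'}$ and $\tilde e$ are $O(W)$ on the whole region $|u_\tau|\le2w$ above the base of $\tau$. They are polynomials of bounded degree in the base variable and $u_\tau$. By Markov's inequality, their derivatives along $\tau$ are $O(W/n)$. Their derivatives across $\tau$ are $O(1)$. Finally, $e-\tilde e$ has gradient $O(1/n)$.

*Error and number of coefficients.* Choose $\ell\ge0$ with $2^\ell\asymp m$, and put $\rho=2^{-\lfloor\eta\ell\rfloor}$. A cell of generation $\ell$ has diameter $O(n/m)$. On it, $e$ and all phases of $a'_\tau$ vary by $O(W\rho)$. Since $i_*W\le Cb^5$ and $\eta\beta\ge\alpha$, Lemma A.1 approximates $a'_\tau F$ in $V_\ell$ with uniform error at most
$$Cb^{-8\beta}\big((b^5\rho)^\beta+m^{-\alpha}\big)+C2^{-j\alpha}\le Cb^{-3\beta}m^{-\alpha}+C2^{-j\alpha}.$$
These bands have $O(W2^j)$ pixels in all, so the squared error is at most $C(2^{-j}m^{-2\alpha}+4^{-j\alpha})$.

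There are $O(2^{j/\alpha})$ squares of side $n$ meeting $E$. In each of their registers of index $i\le i_*$, keep the first $C4^i2^{(1+\eta)\ell}$ positions, as in (5.1). Their number is at most $C2^{j/\alpha}b^4m^{1+\eta}\le C2^{j/\alpha}m^{3/2}$.

These positions are determined by $i_*$, $\ell$ and the list of squares. As in [7], the squares are coded by their quadtree. The edges have finite length, so this tree has $O(2^r)$ nodes at depth $r$. It therefore costs $O(2^{j/\alpha})$ bits. □
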